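# Barrier Double Oracle for Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double oracle methods solve an extensive-form game through a growing sequence of restricted games. Known bounds pay for each of the $k$ restricted games separately. For Regret-Minimizing Double Oracle the bound is $O(k|A||S|^2/\epsilon^2)$ tree traversals, with $|S|$ information sets and at most $|A|$ actions at each. We give a deterministic method, Barrier Double Oracle (BDO), that never resets its strategy. In a game of depth $H$, it finds an $\epsilon$-Nash equilibrium at the cost of $\tilde O(k)$ best-response computations plus $\tilde O(H^3/\epsilon)$ traversals of the last restricted game. Thus $k$ enters additively, and the number of traversals is nearly linear in $1/\epsilon$. We also prove a sharper, instance-dependent bound: an action that can only occur after mistakes of total size $\Delta$ is charged $1/(\epsilon+\Delta)$ in place of $1/\epsilon$.

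## 1 Introduction

The Double Oracle (DO) method (McMahan et al., 2003) looks for a Nash equilibrium (NE) in a small restricted game, which it enlarges with best responses. Its versions for extensive-form games (EFGs) (Bošanský et al., 2014; McAleer et al., 2021) are attractive when most of the tree is irrelevant to equilibrium play.

Tang et al. (2023) analyzed the combination of DO with regret minimization. Their main theorem bounds the number of iterations by $O(k|A||S|^2/\epsilon^2-k+\sum_j m(j))$, where $m(j)$ is the interval between best responses in the $j$-th restricted game. Tang et al. (2024) refined the bound and attributed the factor $k$ in part to restarting the solver. Their warm start helps in experiments, but their bounds keep this factor. Substituting a faster solver does not remove it either.

We show that all the restricted games can be solved for a cost that depends only on the last one. Let $N$ be the size of the game and $n$ the size of the last restricted game. Our main result, Theorem 3.5, bounds the sample complexity, including best responses, by

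$$\tilde O\Big(kN+H^3\sum_{\sigma}\frac{n_\sigma}{\epsilon+\Delta_\sigma}\Big)\ \le\ \tilde O\Big(kN+\frac{H^3n}{\epsilon}\Big).$$

The sum is over the actions of the last restricted game. Here $n_\sigma$ is the share of $\sigma$ in $n$, and $\Delta_\sigma$ is a suboptimality gap that the algorithm does not know. Section 4 derives bounds that depend on the game alone, with no reference to $k$ or $n$.

| Method | Work in restricted games, in traversals |
|---|---|
| Periodic DO (Tang et al., 2023) | $O(k\lvert A\rvert\lvert S\rvert^2/\epsilon^2)$ |
| Adaptive DO (Tang et al., 2024) | $\tilde O(k\lvert A\rvert X^2/\epsilon^2)$ |
| Stochastic Adaptive DO (Tang et al., 2024) | $\tilde O(k\lvert A\rvert X/\epsilon^2)$ |
| DO with a restarted first-order solver | $\tilde O(k\ell/\epsilon)$ |
| **BDO** | $\tilde O(H^3/\epsilon)$ |

In the table, $X$ is the number of information sets of the last restricted game, which Tang et al. (2024) take as the cost of a traversal. The quantity $\ell$ is the largest number of information sets that one pure strategy can reach. It can be of order $|S|$ even at constant depth.

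## 2 Preliminaries

### 2.1 Zero-Sum Extensive-Form Games

We consider a finite two-player zero-sum game with perfect recall and $N$ histories. Its set of information sets (infosets) is $S$. A terminal history $z$ has payoffs $v_1(z)=-v_2(z)\in[-1,1]$. The product of the chance probabilities on a history $h$ is $c(h)>0$. We prepend one forced move for each player, so that player $i$ has a unique first infoset $I_i$. Each player moves at most $H$ times on any play.

We use the sequence form (von Stengel, 1996). A **sequence** $\sigma=Ia$ is an action $a$ at an infoset $I$, and $\Sigma$ contains the sequences of both players. Let $\sigma_i(h)$ be the last sequence of player $i$ on $h$, or $\varnothing$ if there is none. For an infoset $I$ of player $i$, let $p(I)=\sigma_i(h)$ for $h\in I$. A **profile** is a vector $x\in\mathbb R^\Sigma_{\ge0}$ with $\sum_a x_{Ia}=x_{p(I)}$ for all $I$, where $x_\varnothing=1$.

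For a vector $u$, and for $I$ and $\sigma$ belonging to player $i$, put

$$q_I(u)=\sum_{h\in I}c(h)\,u_{\sigma_{-i}(h)},\qquad (Mu)_\sigma=\sum_{z:\,\sigma_i(z)=\sigma}c(z)\,v_i(z)\,u_{\sigma_{-i}(z)} .$$

Under a profile $x$ we have $q_I(x)\le1$, and $Ia$ is played with probability $x_{Ia}q_I(x)$. The matrix $M$ is skew-symmetric. The **exploitability** of $x$ is $e(x)=\max_y y^\top Mx$, where $y$ ranges over profiles. We call $x$ an **$\epsilon$-NE** if $e(x)\le\epsilon$.

A **best-response computation** against a vector $Y$ evaluates, in $O(N)$ steps,

$$Q_Y(\sigma)=(MY)_\sigma+\sum_{J:\,p(J)=\sigma}V_Y(J),\qquad V_Y(I)=\max_a Q_Y(Ia).\tag{1}$$

The maximizers are the **best-response actions**. For a profile $x$ we have $e(x)=V_x(I_1)+V_x(I_2)$.

For numbers $\lambda_I$, write $(E\lambda)_{Ia}=\lambda_I-\sum_{J:\,p(J)=Ia}\lambda_J$. Collecting terms gives, for any vector $y$ with $y_\varnothing=1$,

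$$y^\top E\lambda=\lambda_{I_1}+\lambda_{I_2}+\sum_I\lambda_I\Big(\sum_a y_{Ia}-y_{p(I)}\Big).\tag{2}$$

Tang et al. (2023) measure **sample complexity** by counting visited nodes. We bound the larger count of all operations, with exact real arithmetic at unit cost. Throughout, $0<\epsilon\le1$.

### 2.2 Regret Minimization

Counterfactual regret minimization (Zinkevich et al., 2007) needs $O(|A||S|^2/\epsilon^2)$ traversals. First-order methods have a $1/\epsilon$ rate (Hoda et al., 2010), and $\tilde O(\ell/\epsilon)$ traversals suffice (Farina et al., 2022a). Sampling methods need $\tilde O(\mathrm{poly}(H)|\Sigma|/\epsilon^2)$ episodes (Fiegel et al., 2023).

Our solver combines several earlier ideas, although no proof below relies on a theorem from these works.

- It updates an action when its accumulated reach probability passes a threshold, as Lazy-CFR does for infosets (Zhou et al., 2018).
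- It works with stale slack variables, as in Karmarkar (1984), and makes an extragradient correction (Korpelevich, 1976).
- It uses a logarithmic barrier, as Farina et al. (2022b) do for fast self-play, with adaptive coordinate weights in the spirit of Ito (2021).
- Its gap-dependent analysis uses the self-bounding argument for bandits (Zimmert and Seldin, 2021), which Ito et al. (2025) applied to matrix games.

### 2.3 Double Oracle Methods

A **population** is a set $\Pi\subseteq\Sigma$ such that an infoset $I$ has an action in $\Pi$ exactly when $p(I)\in\Pi\cup\{\varnothing\}$. These are the infosets of $\Pi$. The **restricted game** consists of the histories on which the players use only actions in $\Pi$. We call $\Pi$ **closed** for $Y$ if it contains a best-response action to $Y$ at each of its infosets.

For $\sigma\in\Pi$, let

$$n_\sigma=1+\#\{J:p(J)=\sigma\}+\#\{h\text{ in the restricted game}:\sigma\in\{\sigma_1(h),\sigma_2(h)\}\}.$$

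The **size** of the restricted game is $n=n(\Pi)=\sum_{\sigma\in\Pi}n_\sigma\le4N$. Up to a constant, it counts the histories and sequences of that game.

Online DO (Dinh et al., 2022) and the methods of Tang et al. (2023) reset the solver whenever $\Pi$ grows. The closest method without resets is Virtual DO (Wang et al., 2026). It works with normal-form populations and initializes a new strategy from its payoff against the overall average, as we do. It attains restricted exploitability $O(\sqrt{k/T})$ after $T$ rounds, under an assumption on the cost of insertions. Bounds on the number of expansions are a separate subject (Zhang and Sandholm, 2024; Li and Huang, 2026).

## 3 Barrier Double Oracle

BDO keeps a time $t$ and a cumulative strategy $Y$, equal to $t$ times a profile. Each infoset of $\Pi$ has a **price** $\Lambda_I$. Define

$$s_\sigma=(E\Lambda-MY)_\sigma\quad(\sigma\in\Pi),\qquad R=\Lambda_{I_1}+\Lambda_{I_2}.$$

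While the **slacks** $s_\sigma$ are positive, $R$ bounds the sum of the players' regrets in the restricted game. Each sequence has a **weight** $w_\sigma$, and we write $W=\sum_\sigma w_\sigma$. The algorithm controls the barrier

$$\Phi=R-\sum_{\sigma\in\Pi}w_\sigma\log s_\sigma .$$

The barrier is a sum over sequences, so a new sequence that enters with positive slack adds only its own term. This is why no reset is needed.

Each $\sigma\in\Pi$ also has a stored slack $\tilde s_\sigma$, a *play clock* and a *price clock*. To **refresh** $\sigma$ is to set $\tilde s_\sigma=s_\sigma$ and return both clocks to zero. Put $u_\sigma=w_\sigma/\tilde s_\sigma$ on $\Pi$, $u_\sigma=0$ elsewhere, and $u_\varnothing=1$. On $\Pi$, define

$$U_I=\sum_a u_{Ia},\qquad \mu_{Ia}=\frac{u_{Ia}}{U_I},\qquad f_I=1-\frac{u_{p(I)}}{U_I},\qquad q_I=q_I(u),$$

$$\hat Q_\sigma=(Mu)_\sigma+\sum_{J:\,p(J)=\sigma}\hat V_J,\qquad \hat V_I=\sum_a\mu_{Ia}\hat Q_{Ia},\qquad \gamma_{Ia}=\frac{\hat Q_{Ia}-\hat V_I}{q_I}.$$

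If $q_I=0$, set $\gamma_{Ia}=0$. Thus $f$ measures how far $u$ is from a profile, and $\gamma$ is the predicted advantage of an action. Fix $\eta=1/(10H)$ and $\kappa=1/(500H)$.

**Algorithm 1 (restricted-game solver).** Repeat the following two steps.

1. Make one move, which lasts until a clock of some $\sigma$ reaches $\kappa\tilde s_\sigma$.
   - *Price move.* If some $J$ has $|f_J|>\eta$, choose one such $J$. Hold $t$ and $Y$ fixed and change $\Lambda_J$ at rate $\operatorname{sign}(f_J)$. The price clocks of the actions at $J$, and of $p(J)$ if it is nonempty, run at rate $1$.
   - *Play move.* Otherwise, let $x$ be the profile that chooses $a$ at $I$ with probability $\mu_{Ia}(1+\eta\gamma_{Ia})$. Advance $t$ at rate $1$, with $\dot Y=x$ and $\dot\Lambda_I=\hat V_I+q_If_I$. The play clock of $Ia$ runs at rate $q_I$.
2. Refresh every $\sigma$ with an expired clock. If its play clock expired, also add $n_\sigma/H^2$ to $w_\sigma$.

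All rates are constant during a move, so the algorithm jumps directly to the end of the move. The *state at time $t$* is the state when time first reaches $t$. An integer time is **quiet** if $\Pi$ is closed for $Y$ and $R>\epsilon t$. One best-response computation tests this.

Let $\nu_I$ count $I$ and the infosets of the same player below $I$ in the original game.

**Algorithm 2 (BDO).** The input is an integer $t_0\ge0$, a profile $x^0$, and a population $\Pi$ that is closed for $t_0x^0$. By default $t_0=0$, in which case every population is closed.

1. Set $t=t_0$, $Y=t_0x^0$, $\Lambda_I=V_Y(I)+\nu_I/N$ and $w_\sigma=10n_\sigma$. Refresh all sequences.
2. While $R>\epsilon t$:
   - *Search.* Find an integer $t'>t$ such that, along Algorithm 1, time $t'-1$ is quiet and time $t'$ is not. This uses doubling and bisection over trial runs (Appendix A.5). **Commit** to the state at time $t'$.
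   - *Expand,* if still $R>\epsilon t$. While some infoset $I$ with $p(I)\in\Pi\cup\{\varnothing\}$ has no best-response action in $\Pi$, add one. Give each new infoset $J$ the price $V_Y(J)+\nu_J/N$. Refresh all sequences. Raise each $w_\sigma$ by ten times the increase in $n_\sigma$, where both start from zero for a new sequence.
3. Output $Y/t$.

Let $R_0\le t_0e(x^0)+1$ be the initial value of $R$, and let $k$ be the number of restricted games. The notation $\tilde O$ hides a fixed power of $L=\log((N+t_0)/\epsilon)$.

**Lemma 3.1.** *At every committed time, $e(Y/t)\le R/t$ in the original game. An expansion makes $\Pi$ closed, leaves $R$ and the old slacks unchanged, and gives every new sequence slack at least $1/N$. It adds at least one sequence, so $k\le|\Pi|$.*

The proof is in Appendix A.2.

### 3.1 Regret of the Overall Average Strategy

The regret bound contains no factor for the number of expansions.

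**Theorem 3.2.** *Throughout BDO, including its trial runs,*

$$R\le 2R_0+2W\log\big(2N(W+t)\big),\qquad W\le10n+80\sqrt{nt}.$$

The proof is in Appendix A.3. The time $t$ does not measure work: as the weights grow, refreshes become rare. Work is done only at refreshes, and it is local.

**Lemma 3.3.** *After $O(N\log N)$ operations of setup, Algorithm 1 can be run with $O(n_\sigma(H+\log N))$ operations per refresh of $\sigma$. The whole state can be read in $O(N)$ operations.*

The proof is in Appendix A.4.

### 3.2 Sample Complexity

**Definition 3.4 (Gaps).** Fix an $\epsilon$-NE $x^*$, which may be exact. Define

$$g_{Ia}=\frac{V_{x^*}(I)-Q_{x^*}(Ia)}{\max_y q_I(y)},\qquad \Delta_{Ia}=\min\Big\{1,\ \min_{h\in I}\sum_{\sigma\text{ played on }h\cdot a}g_\sigma\Big\}.$$

The maximum is over profiles, and the sum includes the actions of both players. So $\Delta_\sigma$ is the least total mistake with which play can reach and take $\sigma$, capped at $1$.

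**Theorem 3.5.** *BDO outputs an $\epsilon$-NE of the original game after $\tilde O(k)$ best-response computations. Let $\Pi$ be its last population. For every choice of $x^*$, its sample complexity is*

$$\tilde O\big(kN+H^3(K+R_0)\big),\qquad\text{where}\quad K=\sum_{\sigma\in\Pi}\frac{n_\sigma}{\epsilon+\Delta_\sigma}\le\frac n\epsilon .$$

*With the default start, $R_0\le1$.*

The proof is in Appendix A.5.

## 4 Schemes of Initialization

### 4.1 Starting from a Pure Profile

The usual DO start is a single pure strategy for each player. Theorem 3.5 then gives the following bound.

**Corollary 4.1.** *Started from a pure profile, BDO adds only exact best-response actions and has sample complexity $\tilde O(kN+H^3n/\epsilon)$.*

If a traversal is charged $|S|$, as in Tang et al. (2023), this is at most $\tilde O(k|S|+H^3|S|/\epsilon)$. Their bound is $O(k|A||S|^3/\epsilon^2)$. In both, $k$ refers to the algorithm's own run. The next two schemes remove this dependence.

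### 4.2 Starting from All Actions

The population $\Sigma$ is always closed, so $k=1$. The weights then concentrate the work on the relevant part of the tree.

**Corollary 4.2.** *Started from $\Pi=\Sigma$, BDO has sample complexity*

$$\tilde O\Big(H^3\sum_{\sigma\in\Sigma}\frac{n_\sigma}{\epsilon+\Delta_\sigma}\Big)\le\tilde O\Big(H^3\min_{0<\delta\le1}\Big[\frac N\delta+\frac1\epsilon\sum_{\sigma:\,\Delta_\sigma<\delta}n_\sigma\Big]\Big).$$

A subgame entered by a public mistake of size $\delta$ is therefore charged $1/\delta$ per node, however small $\epsilon$ is. This includes the actions needed to refute the mistake.

For example, take a $d\times d$ matrix game in which $d_0$ actions are used by some equilibrium. By strict complementarity (Goldman and Tucker, 1956), there is an equilibrium against which every other action is strictly suboptimal. If $\delta$ is the least positive gap, the bound is $\tilde O(d^2/\delta+d\,d_0/\epsilon)$.

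### 4.3 Starting from a Coarse Equilibrium

Let $\Pi_\delta$ contain a sequence if it and each of its predecessors is a best-response action to some $\delta$-NE. This set is a population. For each action, the profiles to which it is a best response form a compact set. Hence $\Pi_\delta=\Pi_0$ for all sufficiently small $\delta$.

Brown and Sandholm (2016) showed that pruning asymptotically retains only best responses to equilibria. The next result is a finite bound of this kind for DO.

**Corollary 4.3.** *For every $\delta\in(0,1]$, BDO can be initialized so that all its populations lie in $\Pi_\delta$. Its sample complexity, including initialization, is*

$$\tilde O\big(H^3N/\delta+|\Pi_\delta|\,N+H^3n(\Pi_\delta)/\epsilon\big),$$

*where $\tilde O$ also hides powers of $\log(1/\delta)$.*

*Proof.* Compute a $(\delta/4)$-NE $x^0$ by Corollary 4.2. Start from a population with one best-response action to $x^0$ at each of its infosets. Take $t_0=\lceil C(N/\delta^2)\log^2(N/\delta)\rceil$ for a large absolute constant $C$. Then $R_0\le\delta t_0/4+1=\tilde O(N/\delta)$.

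For $t\ge t_0$, Theorem 3.2 gives $R/t\le\delta/2+O(\sqrt{N/t}\,\log t)\le\delta$. By Lemma 3.1, every expansion responds to a $\delta$-NE. Thus $\Pi\subseteq\Pi_\delta$, $k\le|\Pi_\delta|$ and $n\le n(\Pi_\delta)$. Apply Theorem 3.5. ∎

## 5 Conclusion

Expansions need not multiply the cost of regret minimization in a double oracle method. Moreover, only actions with small gaps need to be paid for at the rate $1/\epsilon$.

The result has limits. Up to logarithms, Corollary 4.2 improves on the bound of Tang et al. (2023) whenever $H^3\le|A||S|^2/\epsilon$, but it need not do so for deeper trees. Sampling methods can be faster when $N$ is much larger than $|\Sigma|$ and $\epsilon$ is coarse. We do not analyze finite precision, and we report no experiments.

## Appendix A: Proofs

Unless stated otherwise, sums range over $\Pi$ and its restricted game.

### A.1 Analysis of One Move

Let $\phi(y)=y-1-\log y$. Linearizing $\Phi$ at the stored slacks gives

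$$\Psi=R+\sum_\sigma\big(w_\sigma-w_\sigma\log\tilde s_\sigma-u_\sigma s_\sigma\big)=\Phi-\sum_\sigma w_\sigma\,\phi(s_\sigma/\tilde s_\sigma).$$

During a move, $\dot\Psi=\dot R-u^\top\dot s$. Let $r_\sigma$ be the rate of the running clock of $\sigma$, or $0$ if neither clock runs. We read $0/0$ as $0$.

**Lemma A.1.** *Suppose all stored slacks are positive. Then the next move is well defined, and during it*

$$|\dot s_\sigma|\le4r_\sigma,\qquad \sum_\sigma u_\sigma\dot s_\sigma^2/r_\sigma\le120H(-\dot\Psi).$$

*In a price move, also $\sum_\sigma u_\sigma r_\sigma\le21H(-\dot\Psi)$. In a play move, also $u_\sigma\le1.12$ and $x_\sigma\ge0.6u_\sigma$.*

*Proof.* In a price move at $J$, we have $|\dot s_\sigma|=r_\sigma\in\{0,1\}$. By (2), $-\dot\Psi=U_J|f_J|$. Since $|f_J|>\eta$,

$$\sum_\sigma u_\sigma r_\sigma\le U_J+u_{p(J)}=U_J(2-f_J)\le(2/\eta+1)\,U_J|f_J|\le21H(-\dot\Psi).$$

This proves all the claims for price moves. Now consider a play move, so that $|f_I|\le\eta$ for all $I$.

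*Step 1: $u$ is close to a profile.* Let $\bar x$ be the profile with action probabilities $\mu$. Write $Ia\preceq\sigma$ if $Ia$ is $\sigma$ or one of its predecessors. Then $\bar x_\sigma=u_\sigma\prod_{Ia\preceq\sigma}(1-f_I)$. There are at most $H$ factors, so

$$0.9\,\bar x\le u\le1.12\,\bar x.\tag{3}$$

Let $\sigma=Ia$ belong to player $i$. After $\sigma$, play either ends or reaches a next infoset of player $i$. Therefore, with $\bar x$ in place of $u$, the left side below equals $q_I(\bar x)$. By (3),

$$\sum_{J:\,p(J)=\sigma}q_J+\sum_{z:\,\sigma_i(z)=\sigma}c(z)\,u_{\sigma_{-i}(z)}\le1.25\,q_I.\tag{4}$$

Unrolling the definition of $\hat Q$ gives

$$|\hat Q_\sigma|\le\sum_{z\text{ through }\sigma}c(z)\,u_{\sigma_{-i}(z)}\frac{\bar x_{\sigma_i(z)}}{\bar x_\sigma}\le1.12\,q_I(\bar x)\le1.25\,q_I.$$

Hence $|\gamma_\sigma|\le2.5$, and $q_I\gamma_{Ia}=\hat Q_{Ia}-\hat V_I$ holds even if $q_I=0$. Also $\sum_a\mu_{Ia}\gamma_{Ia}=0$, so $x$ is a profile.

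Put $\xi_\sigma=x_\sigma/u_\sigma-1$ and $\beta_\sigma=\sum_{Ia\preceq\sigma}(|f_I|+\eta|\gamma_{Ia}|)\le0.35$. We have $1+\xi_\sigma=\prod_{Ia\preceq\sigma}(1-f_I)(1+\eta\gamma_{Ia})$. This product lies in $[1-\beta_\sigma,e^{\beta_\sigma}]$, and so does every subproduct. Thus $x_{Ia}$ and $x_{p(I)}\mu_{Ia}$ are both at least $0.6u_{Ia}$, and $|\xi_\sigma|\le1.2\beta_\sigma\le1/2$. By Cauchy–Schwarz,

$$\xi_\sigma^2\le3H\sum_{Ia\preceq\sigma}\big(f_I^2+\eta^2\gamma_{Ia}^2\big).\tag{5}$$

*Step 2: $\Psi$ decreases.* Write $q\gamma$ and $qf$ for the vectors with entries $q_I\gamma_{Ia}$ and $q_If_I$. Since $E\hat V-Mu=-q\gamma$,

$$\dot s=-q\gamma+E(qf)-M(x-u).\tag{6}$$

By (2) and skew-symmetry, $x^\top\dot s=\dot R$. Hence $\dot\Psi=(x-u)^\top\dot s$. Substitute (6). The term containing $M$ vanishes by skew-symmetry. Applying (2) to both $x$ and $u$, and using $\sum_a\mu_{Ia}\gamma_{Ia}=0$, we obtain

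$$-\dot\Psi=\eta\sum_{I,a}x_{p(I)}\mu_{Ia}q_I\gamma_{Ia}^2+\sum_IU_Iq_If_I^2\ \ge\ 0.6\,G,\qquad G:=\sum_{I,a}u_{Ia}q_I\big(f_I^2+\eta\gamma_{Ia}^2\big).$$

*Step 3: the slacks move slowly.* For $\sigma=Ia$, equation (6) reads

$$\dot s_\sigma=q_If_I-q_I\gamma_\sigma-\sum_{J:\,p(J)=\sigma}q_Jf_J-\sum_{z:\,\sigma_i(z)=\sigma}c(z)\,u_{\sigma_{-i}(z)}\,v_i(z)\,\xi_{\sigma_{-i}(z)}.$$

By (4), $|\dot s_\sigma|\le(0.1+2.5+1.25/2)\,q_I\le4q_I$. The coefficients $q_I$, $q_I$, $q_J$ and $c(z)u_{\sigma_{-i}(z)}$ sum to at most $4q_I$. Apply Cauchy–Schwarz with these coefficients, multiply by $u_\sigma/q_I$, and sum over $\sigma$. With $\omega(z)=c(z)u_{\sigma_1(z)}u_{\sigma_2(z)}$, this gives

$$\frac14\sum_\sigma\frac{u_\sigma\dot s_\sigma^2}{r_\sigma}\le\sum_{I,a}u_{Ia}q_I(f_I^2+\gamma_{Ia}^2)+\sum_Ju_{p(J)}q_Jf_J^2+\sum_z\omega(z)\big(\xi_{\sigma_1(z)}^2+\xi_{\sigma_2(z)}^2\big).$$

The first sum is at most $G/\eta=10HG$. The second is at most $1.1G$, since $u_{p(J)}\le1.1U_J$. For the third, (3) gives

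$$\sum_{z\text{ through }Ia}\omega(z)\le1.12^2\,\bar x_{Ia}q_I(\bar x)\le2u_{Ia}q_I,$$

so by (5) the third sum is at most $6HG$. Altogether, $\sum_\sigma u_\sigma\dot s_\sigma^2/r_\sigma\le72HG\le120H(-\dot\Psi)$. ∎

Call the period from one refresh of $\sigma$ to the next an *epoch* of $\sigma$. Within an epoch $\int r_\sigma\le2\kappa\tilde s_\sigma$, so

$$|s_\sigma-\tilde s_\sigma|\le8\kappa\tilde s_\sigma\le\tilde s_\sigma/2.\tag{7}$$

Hence Algorithm 1 keeps the slacks positive. In a play move we have $w_\sigma\ge10$ and $u_\sigma\le1.12$. Therefore

$$s_\sigma\ge4\quad\text{for all }\sigma\in\Pi\text{ during, and at the end of, every play move.}\tag{8}$$

### A.2 Proof of Lemma 3.1

Suppose $J$ and its child infosets have just received the prices $V_Y(\cdot)+\nu_{(\cdot)}/N$. Then

$$s_{Ja}=V_Y(J)-Q_Y(Ja)+1/N\ge1/N.\tag{9}$$

In particular, the initial slacks are at least $1/N$. We proceed by induction on the commits.

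Define $V_Y^\Pi$ by (1) with the maxima restricted to $\Pi$. A committed time $t$ is reached in a play move. By (8) and induction up the tree, $\Lambda_I\ge V_Y^\Pi(I)+4$ for every infoset of $\Pi$.

At time $t-1$ the population was closed, so $V_Y^\Pi=V_Y$ on its infosets. Since then $Y$ has increased by a profile. This changes the counterfactual value of each continuation strategy by at most $1$. Hence $V_Y(I)$ and $V_Y^\Pi(I)$ each change by at most $1$, and at time $t$,

$$\Lambda_I\ge V_Y(I)+2.$$

Summing over $I_1$ and $I_2$ gives $R\ge t\,e(Y/t)$.

An expansion occurs only when $\Pi$ is not closed. So it adds a sequence, and by construction it ends with a closed population. Every new infoset has a new parent sequence, so $R$ and the old slacks are unchanged. A new action at an old infoset $I$ has slack

$$\Lambda_I-Q_Y(Ia)-\sum_{J:\,p(J)=Ia}\nu_J/N\ \ge\ 2-1.$$

Actions at new infosets are covered by (9). ∎

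### A.3 Proof of Theorem 3.2

Consider the committed run so far, possibly followed by one trial run. Let $D$ be the total decrease of $\Psi$ during its moves.

*The barrier.* We have $\phi(y)\le(y-1)^2$ for $y\ge1/2$. By (7) and Cauchy–Schwarz, at any point of an epoch of $\sigma$,

$$w_\sigma\phi(s_\sigma/\tilde s_\sigma)\le\frac{u_\sigma}{\tilde s_\sigma}\Big(\int\dot s_\sigma\Big)^2\le2\kappa\int u_\sigma\dot s_\sigma^2/r_\sigma ,$$

where the integrals start at the beginning of the epoch. Sum over all epochs, finished or not. By Lemma A.1, the total is at most $240\kappa HD\le D/2$. This total accounts for the jumps of $\Psi$ at refreshes and for the current difference $\Phi-\Psi$.

The only other jumps come from added weight. Weight is added to $\sigma$ only when $\tilde s_\sigma=s_\sigma\ge1/N$, by (8), (9) and Lemma 3.1. So each unit of weight, including the initial weight, raises $\Psi$ by at most $\log N$. Therefore

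$$\Phi\le R_0+W\log N-D/2.$$

For $\sigma\in\Pi$, take a pure profile $y$ in $\Pi$ with $y_\sigma=1$. By (2),

$$0<s_\sigma\le y^\top s=R-y^\top MY\le R+2t.$$

Also $\log(R+2t)\le\log(2W+2t)+\max(R,0)/(2W)$. Substituting into the definition of $\Phi$ gives

$$\min(R,2R)+D\le2R_0+2W\log\big(2N(W+t)\big).\tag{10}$$

This proves the bound on $R$, which is trivial when $R<0$.

*The weights.* Write $w_\sigma=10n_\sigma+b_\sigma$, where $b_\sigma$ is the weight added by Algorithm 1. For $\sigma=Ia$, let $P_\sigma=\int x_\sigma q_I(x)\,dt$ be the accumulated probability that $\sigma$ is played. Lemma A.1 gives $u_\sigma q_I\le3x_\sigma q_I(x)$.

In an epoch whose play clock expires, $\int u_\sigma q_I\,dt=\kappa w_\sigma$. So $P_\sigma$ grows by at least $\kappa w_\sigma/3$. At the end of that epoch, $b_\sigma^2$ grows by at most $2w_\sigma n_\sigma/H^2$. Since $n_\sigma$ never decreases,

$$b_\sigma^2\le3000\,n_\sigma P_\sigma/H.\tag{11}$$

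A play contains at most $2H$ sequences, so $\sum_\sigma P_\sigma\le2Ht$. By Cauchy–Schwarz, $\sum_\sigma b_\sigma\le\sqrt{6000\,nt}\le80\sqrt{nt}$. ∎

### A.4 Proof of Lemma 3.3

*Quantities determined by $u$.* Store $U_I$, $f_I$, $q_I$, $(Mu)_\sigma$, $\hat Q_\sigma$, $\hat V_I$ and $\sum_au_{Ia}\hat Q_{Ia}$. Also keep a list of the infosets with $|f_I|>\eta$. We do not store $\mu$, $\gamma$ or $x$.

A change of $u_\sigma$, with $\sigma=Ia$, affects the entries at $I$ and the $f_J$ with $p(J)=\sigma$. For each history counted in $n_\sigma$, it also affects at most one entry of $q$ or of $Mu$. The resulting changes of $\hat Q$ and $\hat V$ propagate along $O(n_\sigma)$ paths to the roots. This costs $O(n_\sigma H)$.

*Prices and clocks.* Between changes at $I$, both $\Lambda_I$ and $\int q_I\,dt$ are affine in $t$. We store each as a value, a slope and a time stamp.

The play clocks at $I$ share the counter $\int q_I\,dt$, and a heap at $I$ holds their deadlines on this counter. A global heap holds each infoset's earliest deadline, converted to time. A refresh changes $O(n_\sigma)$ keys.

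The price clocks use a second counter and heap at each infoset. A price move at $J$ advances the counter of $J$ and changes the single key of $p(J)$. So the end of any move is found in $O(\log N)$ operations.

*The cumulative strategy.* The probability of $a$ at $I$ is $\alpha_Iu_{Ia}+\alpha_I'u_{Ia}\hat Q_{Ia}$, where

$$\alpha_I'=\eta/(q_IU_I),\qquad \alpha_I=1/U_I-\alpha_I'\hat V_I,$$

and $\alpha_I'=0$ if $q_I=0$. Put $Y_\varnothing=t$.

At $I$, store the integrals $\int\alpha_I\,dY_{p(I)}$ and $\int\alpha_I'\,dY_{p(I)}$, with the value of $Y_{p(I)}$ at their last update. At $Ia$, store $Y_{Ia}$, with the values of these two integrals at its last update. If a record's own coefficients are unchanged since its last update, it can be brought up to date from its parent's record in $O(1)$ operations.

Before changing a coefficient, we update the path from the root to its record. A refresh needs $O(n_\sigma)$ such paths. In the same way, any $Y_\tau$ can be read in $O(H)$ operations, and all of $Y$ in one pass.

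*The slack.* Computing $s_\sigma$ needs $O(n_\sigma)$ prices and entries of $Y$. The contribution to $(MY)_\sigma$ from sequences outside $\Pi$ is constant and is stored at setup. ∎

### A.5 Proof of Theorem 3.5

*Step 1: the cost of a run.* We sum $n_\sigma$ over the refreshes made by Algorithm 1. Those caused by play clocks contribute $H^2\sum_\sigma b_\sigma\le H^2W$.

When a price clock expires, $u_\sigma$ times that clock equals $\kappa w_\sigma\ge\kappa n_\sigma$. By Lemma A.1, these refreshes contribute at most $21HD/\kappa=O(H^2D)$. By Lemma 3.3, the cost of the run, apart from setups and expansions, is

$$O\big(H^3L\,(W+D)\big).\tag{12}$$

Recall that $R>-2t$. By (10) and Theorem 3.2, the quantity (12) is bounded by a polynomial in $N$, $t$ and $L$ up to time $t$. Every complete move ends in a refresh, so every time is reached after finitely many moves.

Theorem 3.2 also gives $R\le\epsilon t$ at the time $t_{\max}=t_0+\lceil C(R_0+N)^2/\epsilon^3\rceil$, for a large absolute constant $C$. So $t_{\max}$ is never quiet, and $\log t_{\max}=O(L)$.

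*Step 2: the search.* A search starts from a saved state at a quiet time $t$, by Lemma 3.1 or by the choice of input. For $B=N,2N,4N,\dots$, let $t_B$ be the largest integer in $[t,t_{\max}]$ that Algorithm 1 reaches from this state within $B$ operations after setup. Stop at the first $B$ for which $t_B$ is not quiet.

Then bisect between the last quiet time found and $t_B$, keeping the left endpoint quiet and the right endpoint not quiet. Each test replays the deterministic run from the saved state. This finds a valid $t'$, and it does not require quietness to be monotone in time.

The search makes $O(L)$ tests, each costing $O(B+NL)$. If $B>N$, then $t'>t_{B/2}$, so the committed stretch itself costs more than $B/2$. An expansion costs $O(N)$.

Hence BDO makes $O(kL)$ best-response computations. Its total cost is $O(kNL^2)$ plus $O(L)$ times the value of (12) for the committed run. By Lemma 3.1, it stops at some time $T\le t_{\max}$ with $e(Y/T)\le\epsilon$. (If the loop is never entered, then $t_0e(x^0)\le R_0\le\epsilon t_0$ and there is nothing more to prove.) It remains to bound $W+D$ at time $T$.

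*Step 3: mistakes are rarely played.* Let $s^*=EV_{x^*}-Mx^*$, on all of $\Sigma$. Its entries are $s^*_{Ia}=V_{x^*}(I)-Q_{x^*}(Ia)\ge0$, and $g_{Ia}\,q_I(x)\le s^*_{Ia}$ for every profile $x$. By (2) and skew-symmetry,

$$\sum_\sigma g_\sigma P_\sigma\le Y^\top s^*=T\,e(x^*)+(x^*)^\top MY\le2\epsilon T.$$

A play contains at most $2H$ sequences. For each of them, $\Delta_\sigma$ is at most the sum of $g$ over the whole play. Taking expectations and integrating over time gives $\sum_\sigma\Delta_\sigma P_\sigma\le2H\sum_\sigma g_\sigma P_\sigma$. Therefore

$$\sum_\sigma(\epsilon+\Delta_\sigma)P_\sigma\le6H\epsilon T.$$

Since $\epsilon+\Delta_\sigma\le2$, we have $n\le2K$. By (11) and Cauchy–Schwarz,

$$W=10n+\sum_\sigma b_\sigma\le20K+135\sqrt{K\epsilon T}.\tag{13}$$

*Step 4: conclusion.* Time $T-1$ was quiet, and weights never decrease. So Theorem 3.2 gives $\epsilon T=O(R_0+LW)$. Combining this with (13),

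$$\epsilon T=O\big(R_0+LK+L\sqrt{K\epsilon T}\big),\qquad\text{and hence}\qquad\epsilon T=O(R_0+L^2K).$$

Substituting back into (13) gives $LW=O(R_0+L^2K)$. At time $T$ we have $R\ge T\,e(Y/T)\ge0$, so (10) gives $D=O(R_0+L^2K)$. By (12) and Step 2, the sample complexity is $\tilde O(kN+H^3(K+R_0))$. ∎
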